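# Projected Gradient Descent Avoids Spurious Minima on Every Trust Region Only by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Started at the centre of a ball, projected gradient descent globally minimizes an indefinite quadratic for almost every linear term. We determine all real-analytic objectives that have this property on every ball. (We allow an arbitrarily small random perturbation of the start, which is unnecessary if the Hessian has distinct eigenvalues at some point.) The condition is that the least Hessian eigenvalue, wherever it is negative and simple, comes from a translational or rotational symmetry of the objective. Hidden convexity is a strictly weaker condition. In the plane, the objectives form exactly three families. We also give rates of convergence for the non-quadratic examples.

## 1 Introduction

Trust region methods repeatedly minimize a model over a ball whose centre and radius change during the run. We consider the problem

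$$\begin{array}{ll}\text{minimize} & F(x)=f(x)+b^Tx\\ \text{subject to} & \|x-c\|\le R\end{array}\tag{1}$$

in the variable $x\in\mathbf R^n$. Here $f:\mathbf R^n\to\mathbf R$ is real-analytic, $b,c\in\mathbf R^n$, and $R>0$.

When $f$ is an indefinite quadratic, (1) can have a local minimizer that is not global [Mar94]. We call such a minimizer *spurious*. Projected gradient descent (PGD) started at $c$ nevertheless finds the global minimizer, for every $c$ and $R$ and almost every $b$. Convex objectives have the same property. Which other objectives do?

### 1.1 Previous works

The result for quadratics was proved by Beck and Vaisbourd [BV18] and by Nishimura and Pathak [NP18], whose paper prompted our question. Carmon and Duchi [CD20] also prove it, and give an $\tilde O(1/\varepsilon)$ rate for the cubic-regularized problem. Jiang and Li [JL22] give local rates. Song, Xia and Zheng [SXZ22] remove the spurious minimizer by doubling every eigenvalue.

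The proof in [NP18] has two ingredients. The first is the classical criterion that a stationary point is globally optimal exactly when the Hessian of the Lagrangian is positive semidefinite [MS83]. The second is that the iterates keep a fixed sign along the least eigenvector.

Symmetry is a familiar source of tractable nonconvex problems [ZQW20] and of invariant sets for gradient methods [Ziy23]. We know of no earlier result deriving symmetry from the success of PGD.

In this paper we find the exact range of both ingredients. The classical criterion holds for all instances of (1) if and only if one third derivative of $f$ vanishes (Theorem 2.4). PGD succeeds if and only if a whole block of third derivatives vanishes as well, and this forces a global continuous symmetry (Theorem 2.11, our main result). For example, in the plane PGD succeeds for $(\|x\|^2-1)^2$. It fails for $x_1^2/(1+\|x\|^2)$, although that objective never has a duality gap.

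Besides the sign argument, we borrow three techniques: homotopies that are regular with probability one [CMY78], stable manifolds for avoiding saddles [LSJR16], and the computation showing that the lines of curvature of a Dupin hypersurface are circles [CR15].

### 1.2 Notation and classical results

We write $\mathcal B$ for the feasible ball, $\mathcal S$ for its boundary, and $F^\star$ for the optimal value. Let $H(x)=\nabla^2f(x)$, let $\lambda(x)$ be its least eigenvalue, and let $T_x=D^3f(x)$. Put $\beta=\max_{\mathcal B}\|H\|_{\rm op}$ and

$$N=\{x:\lambda(x)<0\},\qquad U=\{x\in N:\lambda(x)\text{ is simple}\}.$$

Both sets are open. Near any point of $U$, the eigenvalue $\lambda$ and a corresponding unit eigenvector $u$ are analytic. The two conditions on third derivatives are

$$T_x[u,u,u]=0\quad\text{for all }x\in U,\tag{2}$$

$$T_x[u,v,v]=0\quad\text{for all }x\in U\text{ and }v\perp u.\tag{3}$$

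Let $L_z(x)=F(x)+\frac z2\|x-c\|^2$. A point $x\in\mathcal B$ is *stationary*, with *multiplier* $z\ge0$, if $\nabla L_z(x)=0$ and $z(R-\|x-c\|)=0$.

We use Sard's theorem and three other standard facts.

- A locally Lipschitz map from an open subset of $\mathbf R^n$ to $\mathbf R^n$ is differentiable almost everywhere. If its derivative is singular almost everywhere, its image is null [EG15].
- A nonzero analytic function on a connected analytic manifold has a null zero set.
- Suppose the derivative of a smooth local diffeomorphism at a fixed point has $j$ eigenvalues of modulus greater than one. Then every orbit converging to that point eventually lies in a fixed $C^1$ submanifold of codimension $j$ [Shu87, Theorem III.7].

## 2 Asymptotic convergence to a global minimizer

### 2.1 Projected gradient descent

Given $x^{(0)}\in\mathcal B$, PGD takes $x^{(k+1)}$ to be the projection of $x^{(k)}-\eta\nabla F(x^{(k)})$ onto $\mathcal B$. Equivalently,

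$$(1+\eta z_k)(x^{(k+1)}-c)=x^{(k)}-c-\eta\nabla F(x^{(k)}),\tag{4}$$

where $x^{(k+1)}\in\mathcal B$, $z_k\ge0$ and $z_k(R-\|x^{(k+1)}-c\|)=0$. The following assumption is in force throughout.

**Assumption 2.1.** The step size satisfies $\eta>0$ and $\eta\beta<1$.

**Lemma 2.2.** *We have $F(x^{(k+1)})\le F(x^{(k)})-\frac1{2\eta}\|x^{(k+1)}-x^{(k)}\|^2$, and every limit point of the iterates is stationary. For almost every $b$, there are finitely many stationary points, those on $\mathcal S$ have positive multipliers, and PGD converges from every start.*

*Proof.* The projection satisfies $\nabla F(x^{(k)})^T(x^{(k+1)}-x^{(k)})\le-\|x^{(k+1)}-x^{(k)}\|^2/\eta$, so $\beta$-smoothness gives the inequality. The steps therefore tend to zero. Limit points are then fixed points of (4), and so are stationary.

Almost every $b$ lies outside $-\nabla f(\mathcal S)$ and is a regular value both of $-\nabla f$ and of the map $(x,z)\mapsto-\nabla f(x)-z(x-c)$ on $\mathcal S\times\mathbf R$. For such $b$, multipliers on $\mathcal S$ are positive and the compact set of stationary points is discrete. A bounded sequence with vanishing steps and finitely many limit points converges. □

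### 2.2 An optimality criterion beyond quadratics

We first show that under (2) the analogue of the "hard case" has measure zero.

**Lemma 2.3.** *Assume (2) and fix $c$. For almost every $b$, no pair $(x,z)$ with $z\ge0$ satisfies both $\nabla L_z(x)=0$ and $\lambda(x)+z=0$.*

*Proof.* If such a pair has $z=0$, then $b$ is a critical value of $-\nabla f$. If $z>0$, then $b\in\Gamma(N)$, where $\Gamma(x)=\lambda(x)(x-c)-\nabla f(x)$. This map is locally Lipschitz, and wherever $\lambda$ is differentiable,

$$D\Gamma=(x-c)\nabla\lambda^T-(H-\lambda I).$$

At such a point of $N$, some least eigenvector is orthogonal to $\nabla\lambda$. This is automatic if $\lambda$ is multiple. If $\lambda$ is simple, it holds because $u^T\nabla\lambda=T_x[u,u,u]=0$. That eigenvector lies in the kernel of $D\Gamma$, so $\Gamma(N)$ is null. □

**Theorem 2.4.** *The following are equivalent.*

1. *Condition (2) holds.*
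2. *For all $x,y\in\mathbf R^n$ and all $z\ge\max\{0,-\lambda(x)\}$,*
$$f(y)\ge f(x)+\nabla f(x)^T(y-x)-\tfrac z2\|y-x\|^2.\tag{5}$$
3. *For all $b,c,R$, the global minimizers of (1) are exactly the stationary points $x$ whose multiplier satisfies $H(x)+zI\succeq0$.*

*When these hold, (1) never has a Lagrangian duality gap.*

*Proof.* Assume statement 1. Fix $c$, and take $b$ as in Lemma 2.3. The set

$$\Sigma=\{(x,z):z\ge0,\ \nabla L_z(x)=0,\ \lambda(x)+z\ge0\}$$

is closed, and $H+zI\succ0$ on it. By the implicit function theorem, $\Sigma$ is locally the graph of a smooth function $x(z)$. Since $\Sigma$ is closed, a branch can be continued in either direction as long as $z\ge0$ and $x(z)$ stays bounded. Along a branch,

$$\frac{d}{dz}\tfrac12\|x-c\|^2=-(x-c)^T(H+zI)^{-1}(x-c)\le0,\qquad \frac d{dz}L_z(x(z))=\tfrac12\|x-c\|^2\ge0.$$

Every branch therefore continues to $z=\infty$ inside a fixed ball about $c$. For large $z$ the function $L_z$ is convex on that ball, so $L_z(x(z))\le L_z(c)=F(c)$. Consequently,

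$$L_z(x)\le F(c)\quad\text{for all }(x,z)\in\Sigma.\tag{6}$$

Now fix $x$, $y$ and $z>\max\{0,-\lambda(x)\}$. Put $c=y$ and $b_0=-\nabla f(x)-z(x-y)$. For $b$ near $b_0$, the implicit function theorem gives $(x_b,z)\in\Sigma$, with $x_b\to x$ as $b\to b_0$. Letting $b\to b_0$ in (6), through values allowed by Lemma 2.3, gives (5). The smallest value of $z$ follows by continuity. This proves statement 2.

We next deduce statement 3. Suppose $x$ is stationary with $H(x)+zI\succeq0$. By (5), it minimizes $L_z$ over $\mathbf R^n$, so for $y\in\mathcal B$,

$$F(y)\ge F(x)+\tfrac z2\left(R^2-\|y-c\|^2\right)\ge F(x).$$

Thus $x$ is optimal and there is no duality gap. Any other global minimizer gives equality in both places. It therefore minimizes $L_z$ and satisfies the same conditions as $x$.

It remains to produce one such $x$. For $b$ as in Lemma 2.3 and large $z$, the minimizer of $L_z$ over $\mathcal B$ is interior and gives a point of $\Sigma$. Decrease $z$ along its branch until $x(z)\in\mathcal S$ or $z=0$. Other values of $b$ follow by taking limits, since multipliers are at most $\max_{\mathcal B}\|\nabla F\|/R$.

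Conversely, statement 3 implies statement 2. Indeed, take the ball with diameter $[x,y]$, and choose $b$ so that $x$ is stationary with multiplier $z$. Then $F(y)\ge F(x)$ is exactly (5).

Finally, for $x\in U$, inequality (5) with $y=x+tu$ and $z=-\lambda(x)$ reads $T_x[u,u,u]t^3/6+O(t^4)\ge0$. Since $t$ may have either sign, (2) follows. □

### 2.3 Symmetry implies convergence

**Definition 2.5.** A function $\mu:\mathbf R^n\to\mathbf R$ is a *symmetry eigenvalue* of $f$ if one of the following holds after a rigid change of coordinates and the subtraction of a linear function from $f$.

- *Translational type:* $\mu$ is constant and $f(x)=\frac\mu2x_1^2+g(x_2,\dots,x_n)$.
- *Rotational type:* $f$ is invariant under rotations of the $(x_1,x_2)$-plane, and $\mu$ is the continuous function with $(\partial_1f,\partial_2f)=\mu(x)(x_1,x_2)$.

In the first case, translation along $x_1$ changes $f$ only by an affine function. In the second case, $\mu(x)=\int_0^1(\partial_1^2f)(sx_1,x_2,\dots,x_n)\,ds$. So $\mu$ is always analytic. We consider two conditions.

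- **(S)** At each $x\in U$, some symmetry eigenvalue satisfies $\mu(x)=\lambda(x)$.
- **(S⁺)** The same holds at each $x\in N$.

**Lemma 2.6.** *For each symmetry eigenvalue $\mu$ and each $c$, there is a unit vector $e$ such that*

$$e^T(\nabla f(x)-\nabla f(c))=\mu(x)\,e^T(x-c)\quad\text{for all }x.\tag{7}$$

*The value $\mu(x)$ is always an eigenvalue of $H(x)$, and there are at most $n$ symmetry eigenvalues. Condition (S) implies (2) and (3).*

*Proof.* Use the coordinates of Definition 2.5. In the rotational case, rotate them so that $c_1=0$. The first coordinate vector $e$ then satisfies (7). Moreover, up to a linear function, $f$ is invariant under reflection in the hyperplane $c+e^\perp$.

Differentiating (7) at $c$ gives $H(c)e=\mu(c)e$, and $c$ is arbitrary. Finitely many distinct analytic functions take pairwise distinct values at some point, so there are at most $n$ symmetry eigenvalues.

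If $c\in U$ and $\mu(c)=\lambda(c)$, then $u=\pm e$. The reflection makes every third derivative at $c$ that is odd in $u$ vanish. □

Fix $c$. List the symmetry eigenvalues as $\mu_1,\dots,\mu_m$, with vectors $e_1,\dots,e_m$ from Lemma 2.6. Unless $b$ lies in one of $m$ hyperplanes, we can choose signs so that

$$\gamma_j\triangleq-e_j^T\nabla F(c)>0.$$

Put $\gamma=\min_j\gamma_j$, with $\gamma=\infty$ if $m=0$, and put $a_j(x)=e_j^T(x-c)$. By (7),

$$e_j^T\nabla L_z(x)=(\mu_j(x)+z)\,a_j(x)-\gamma_j.\tag{8}$$

The next lemma extends the sign argument of [NP18, Lemma 2.3].

**Lemma 2.7.** *If $\|x^{(0)}-c\|<\eta\gamma/2$, then $a_j(x^{(k)})>0$ for all $j$ and all $k\ge1$.*

*Proof.* By (4) and (8),

$$(1+\eta z_k)\,a_j(x^{(k+1)})=\bigl(1-\eta\mu_j(x^{(k)})\bigr)\,a_j(x^{(k)})+\eta\gamma_j.\tag{9}$$

Since $0<1-\eta\mu_j<2$ on $\mathcal B$, the claim follows by induction. □

**Proposition 2.8.** *Assume (S), and fix $c,R,\eta$. For almost every $b$, PGD converges to a global minimizer from almost every start in some neighbourhood of $c$. Under (S⁺), it does so from every start in that neighbourhood.*

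*Proof.* Take $b$ as in Lemma 2.2 with $\gamma>0$, and take a start as in Lemma 2.7. The iterates converge to a stationary point $\bar x$, with multiplier $z$, and $a_j(\bar x)\ge0$. By (8), $\mu_j(\bar x)+z>0$ for all $j$.

By Lemma 2.6 and Theorem 2.4, $\bar x$ is optimal unless $\lambda(\bar x)+z<0$. Under (S⁺) this cannot happen. Under (S) it forces $\lambda(\bar x)$ to be multiple, so $n\ge2$. We show that such points attract only a null set of starts. This needs proof, because PGD does not avoid strict saddles in general [NLR18].

Translate so that $c=0$, and put $G(x)=x-\eta\nabla F(x)$. Then $DG\succ0$ on $\mathcal B$. If $\bar x$ is interior, $DG(\bar x)$ has two eigenvalues greater than one.

If $\bar x\in\mathcal S$, then $z>0$, so orbits converging to $\bar x$ eventually stay on $\mathcal S$. The derivative at $\bar x$ of the induced map on $\mathcal S$ is the compression of $(I-\eta H)/(1+\eta z)$ to $\bar x^\perp$. It is positive definite. It has an eigenvalue greater than one, because $\bar x^\perp$ contains a least eigenvector.

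In both cases, orbits converging to $\bar x$ eventually lie in a fixed $C^1$ submanifold of dimension at most $n-2$. There are finitely many candidates for $\bar x$. It therefore suffices to show that, for a uniformly random start, each $x^{(k)}$ lies in a given such submanifold with probability zero.

Write $G^j$ for the $j$-fold composition of $G$. For $x\in\mathcal S$, put

$$\Delta_j(x,b)=\det\bigl[G^j(x),\,DG^j(x)\tau_1,\dots,DG^j(x)\tau_{n-1}\bigr],$$

where $(\tau_i)$ is a positively oriented orthonormal basis of $x^\perp$. This function is analytic on $\mathcal S\times\mathbf R^n$. It is nonzero when $b=-\nabla f(x)$, since then $G^j(x)=x$ and $DG^j(x)\succ0$. Hence, for almost every $b$ and all $j$, the map $G^j|_{\mathcal S}$ is an immersion and $RG^j/\|G^j\|$ is a local diffeomorphism at almost every point of $\mathcal S$.

We claim that the law of $x^{(k)}$ is a finite sum of measures of two kinds:

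- absolutely continuous measures on $\mathcal B$;
- images under some $G^j$, $j\ge0$, of absolutely continuous measures on $\mathcal S$.

This follows by induction. Mass that is not projected is pushed forward by $G$ and keeps its kind. Mass that is projected becomes absolutely continuous on $\mathcal S$. For the first kind this is because $RG/\|G\|$ is a submersion, and for the second it is the previous paragraph. Both kinds of measure vanish on submanifolds of dimension at most $n-2$. □

### 2.4 Convergence implies symmetry

On a small ball about a point of $U$, a suitable linear term creates two competing local minimizers. As that term varies, their values cross at one threshold, and PGD switches between them at another. We compute both thresholds.

**Proposition 2.9.** *Suppose (2) or (3) fails. Then, for a nonempty open set of parameters $(b,c,R,\eta)$, PGD converges to a spurious strict local minimizer from every start in a neighbourhood of $c$.*

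*Proof.* Take a point of failure as the origin, and let $c=0$. Write $A=H(0)$, $T=T_0$ and $\ell=-\lambda(0)$. Let $u=u_1,\dots,u_n$ be orthonormal eigenvectors of $A$, in increasing order of eigenvalue.

Fix any $\eta\in(0,1/\|A\|_{\rm op})$. It satisfies Assumption 2.1 for small $R$. The matrix $M=I-\eta A$ has eigenvalues

$$2>m_1>m_2\ge\dots\ge m_n>0,\qquad m_1=1+\eta\ell.$$

If $n=1$, read $m_2=0$ below. Fix $\sigma$ with $\max\{1,m_2\}<\sigma<m_1$.

Let $p\perp u$ be small enough that $m_2+\eta\|p\|<\sigma$ and that $\hat\xi=-(A+\ell I)^\dagger p$ has norm less than one. For $s\in\mathbf R$, take $b=-\nabla f(0)+Rp+R^2su$. In the variable $\xi=x/R$, the iteration is PGD on the unit ball, with the same step size, for

$$F_R(\xi)=\frac{F(R\xi)-F(0)}{R^2}=\tfrac12\xi^TA\xi+p^T\xi+R\left(s\,u^T\xi+\tfrac16T[\xi,\xi,\xi]\right)+O(R^2).$$

The expansion holds in $C^2$. Put $q(\xi)=\frac12T[u,\xi,\xi]$ and $\alpha=(1-\|\hat\xi\|^2)^{1/2}$.

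*Step 1: which minimizer is lower.* At $R=0$, the stationary points with $u^T\xi\ne0$ are $\xi^\pm=\hat\xi\pm\alpha u$. They have equal values and multiplier $\ell>0$, and $A+\ell I$ is positive definite on their tangent spaces.

By the implicit function theorem, for small $R$ there is exactly one stationary point $\xi_R^\pm=\xi^\pm+O(R)$ near each, and it is a strict local minimizer. Since $\xi^\pm$ are critical points of $F_0$ on the sphere,

$$F_R(\xi_R^+)-F_R(\xi_R^-)=2\alpha R\,(s+\theta_{\rm val})+O(R^2),\qquad \theta_{\rm val}=q(\hat\xi)+\tfrac{\alpha^2}6T[u,u,u].\tag{10}$$

*Step 2: which minimizer is reached.* Let $\xi_k$ be the iterates for $R=0$, started at zero. They stay in $u^\perp$ and satisfy

$$\rho_k\xi_{k+1}=M\xi_k-\eta p,\qquad \rho_k=\max\{1,\|M\xi_k-\eta p\|\}\le\sigma.$$

Put $W_k=\prod_{j<k}(\rho_j/m_1)\le(\sigma/m_1)^k$. Let $\mathbf E$ denote the average over $k\ge0$ with weights proportional to $W_k$. Multiplying the recursion by $W_k$ and summing gives $m_1\mathbf E\xi_k=M\mathbf E\xi_k-\eta p$. Hence

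$$\mathbf E\,\xi_k=\hat\xi.\tag{11}$$

Define $\theta_{\rm dyn}=\mathbf E\,q(\xi_k)$. We claim that, for small $R>0$, PGD converges to $\xi_R^+$ if $s+\theta_{\rm dyn}<0$, and to $\xi_R^-$ if $s+\theta_{\rm dyn}>0$. The cases are symmetric, so consider the first.

One step from a point $\xi$ takes $a=u^T\xi$ to

$$a'=\frac{m_1a-\eta R\,(s+q(\xi))+O(R^2)}{\rho},\qquad \rho=\max\{1,\|M\xi-\eta p+O(R)\|\}.\tag{12}$$

Let $a_K(R)$ be the value of $a$ after $K$ steps from zero. For fixed $K$, the first $K$ iterates tend to those for $R=0$. Solving (12) gives

$$\lim_{R\to0}\frac{a_K(R)}R=-\frac{\eta}{m_1W_K}\sum_{k<K}W_k\bigl(s+q(\xi_k)\bigr).\tag{13}$$

The right side tends to $+\infty$ with $K$, since $W_K\to0$ and $s+\theta_{\rm dyn}<0$.

Fix $\tau\in(\sigma,m_1)$. There are constants $C,\bar a>0$ such that, for all small $R$ and all $\xi$ in the unit ball:

- the numerator in (12) is at least $\tau a$ whenever $a\ge CR$;
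- $\rho\le\sigma$ whenever $|a|\le\bar a$;
- $\rho\le5$.

So $a$ grows by a factor of at least $\tau/\sigma>1$ while it lies in $[CR,\bar a]$, and $a\ge\bar a$ implies $a'\ge\bar a/5$. By (13), we can fix $K$ with $a_K(R)\ge CR$ for all small $R$. The iterates then eventually satisfy $a\ge\bar a/5$ forever. By compactness, $\xi_R^+$ is the only stationary point in that region when $R$ is small. Lemma 2.2 proves the claim.

*Step 3: the thresholds differ for some $p$.* If $T[u,u,u]\ne0$, take $p=0$. Then $\theta_{\rm dyn}=0\ne\theta_{\rm val}$. Otherwise (3) fails at the origin, and (11) gives

$$\theta_{\rm dyn}-\theta_{\rm val}=\frac12\sum_{i,j\ge2}T[u,u_i,u_j]\,\mathrm{Cov}(u_i^T\xi_k,\,u_j^T\xi_k),$$

with covariances taken under $\mathbf E$. Choose $i,j\ge2$ with $T[u,u_i,u_j]\neq0$, taking $i=j$ if possible. Let $p=-(\epsilon/\eta)\sum_{l\in\{i,j\}}u_l$ with $\epsilon>0$. The difference is then a nonzero multiple of $\mathrm{Cov}(u_i^T\xi_k,u_j^T\xi_k)$.

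For $l\in\{i,j\}$, the quantity $u_l^T\xi_k/\epsilon$ is nonnegative. As $\epsilon\to0$, it tends to $\varphi_l(k)=\sum_{t<k}m_l^t$. By dominated convergence, the normalized weights tend to $\omega_k=(1-1/m_1)m_1^{-k}$. By (11), the mean of $u_l^T\xi_k/\epsilon$ is exactly $1/(m_1-m_l)$, which equals $\sum_k\omega_k\varphi_l(k)$.

Applying Fatou's lemma to the mixed second moment gives

$$\liminf_{\epsilon\to0}\frac{\mathrm{Cov}(u_i^T\xi_k,u_j^T\xi_k)}{\epsilon^2}\ge\frac12\sum_{k,k'}\omega_k\omega_{k'}\bigl(\varphi_i(k)-\varphi_i(k')\bigr)\bigl(\varphi_j(k)-\varphi_j(k')\bigr).$$

The right side lies in $(0,\infty]$, because $\varphi_i$ and $\varphi_j$ are strictly increasing. So the thresholds differ for small $\epsilon$.

*Step 4: conclusion.* Fix such a $p$, and put $s=-(\theta_{\rm val}+\theta_{\rm dyn})/2$. Then $s+\theta_{\rm val}$ and $s+\theta_{\rm dyn}$ have opposite signs. By Steps 1 and 2, for small $R$ the iterates converge to the higher of the two minimizers.

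At that point $z>0$, so the PGD map is smooth nearby and takes values in $\mathcal S$. Its tangential derivative is the compression of $(I-\eta H)/(1+\eta z)$, whose eigenvalues lie in $(0,1)$. This attracting fixed point persists, with a uniform local basin, under small changes of the parameters. Each iterate is continuous in the parameters and the start, and $F^\star$ is continuous in the parameters. The failure therefore persists on an open set. □

We now integrate the two conditions.

**Proposition 2.10.** *Conditions (2) and (3) imply (S).*

*Proof.* Work on a small open ball $V\subset U$, and write $D_w$ for the derivative in direction $w$. Differentiating $Hu=\lambda u$ gives

$$T[w,u,\cdot]+(H-\lambda I)D_wu=(D_w\lambda)u,\qquad\nabla\lambda=T[u,u,\cdot].\tag{14}$$

By (3) and polarization, $T[v,u,\cdot]=(v^T\nabla\lambda)u$ for $v\perp u$. Since $D_vu\perp u$ and $\lambda$ is simple, (14) gives $D_vu=0$. Put $\kappa=D_uu$, so that $\kappa\perp u$. Using (2), and taking $w=u$ in (14), we obtain

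$$Du=\kappa u^T,\qquad u^T\nabla\lambda=0,\qquad(H-\lambda I)\kappa+\nabla\lambda=0.\tag{15}$$

We next compute $D\kappa$. For constant vectors $v$ and $w$,

$$D_vD_wu=(u^Tw)\,D_v\kappa+(u^Tv)(\kappa^Tw)\,\kappa.$$

This expression is symmetric in $v$ and $w$. Taking $w=u$ and $v\perp u$ at a given point yields $D_v\kappa=(\kappa^Tv)\kappa$.

The gradient of the second identity in (15) gives $(\nabla^2\lambda)u=-(\kappa^T\nabla\lambda)u$. Differentiating the third identity along $u$ therefore gives

$$0=T[u,\kappa,\cdot]+(H-\lambda I)D_u\kappa+(\nabla^2\lambda)u=(H-\lambda I)D_u\kappa.$$

So $D_u\kappa$ is parallel to $u$. Differentiating $u^T\kappa=0$ shows that it equals $-\|\kappa\|^2u$. Thus

$$D\kappa=\kappa\kappa^T-\|\kappa\|^2uu^T.\tag{16}$$

Suppose $\kappa\equiv0$ on $V$. By (15), $u$ and $\lambda$ are constant on $V$. With these constants, $Hu=\lambda u$ extends to all of $\mathbf R^n$ by analyticity. This gives a symmetry eigenvalue of translational type.

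Otherwise, take an open ball $V'\subset V$ on which $\kappa\ne0$. Put $r=1/\|\kappa\|$ and $\nu=r\kappa$. By (15) and (16),

$$\nabla r=-\nu,\qquad Du=\nu u^T/r,\qquad D\nu=-uu^T/r.$$

It follows that the projection $P=uu^T+\nu\nu^T$ and the vector $Px+r\nu$ both have zero derivative. Choose coordinates in which $P$ projects onto the first two variables and $Px=-r\nu$ on $V'$. By (15), the Jacobian of $P(\nabla f-\lambda x)$ is

$$\nu\nu^T(H-\lambda I)+r\nu\nabla\lambda^T=r\nu\bigl((H-\lambda I)\kappa+\nabla\lambda\bigr)^T=0.$$

After subtracting a linear function from $f$, we therefore have $P\nabla f=\lambda Px$ on $V'$. Hence $x_1\partial_2f-x_2\partial_1f$ vanishes on $V'$, and by analyticity on $\mathbf R^n$. So $f$ is rotation invariant. The corresponding symmetry eigenvalue equals $\lambda$ on $V'$, and by analyticity on $V$. □

### 2.5 The classification

**Theorem 2.11.** *For a real-analytic $f:\mathbf R^n\to\mathbf R$, the following are equivalent.*

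1. *For all $c,R,\eta$ and almost every $b$, PGD converges to a global minimizer of (1) from almost every start in some neighbourhood of $c$.*
2. *Conditions (2) and (3) hold.*
3. *Wherever the least Hessian eigenvalue is negative and simple, it equals a symmetry eigenvalue.*

*If the Hessian has $n$ distinct eigenvalues at some point, these are also equivalent to (S⁺) and to the following.*

4. *For all $c,R,\eta$ and almost every $b$, PGD started exactly at $c$ converges to a global minimizer.*

*Proof.* Each of statements 1 and 4 implies statement 2, by Proposition 2.9. Statement 2 implies statement 3 by Proposition 2.10, and statement 3 implies statement 1 by Proposition 2.8.

Under the extra hypothesis, the discriminant of the characteristic polynomial of $H$ is a nonzero analytic function. So $U$ is dense in $N$. Statement 3 says that $\lambda=\min_j\mu_j$ on $U$, and this extends to $N$ by continuity. Thus (S⁺) holds, and Proposition 2.8 gives statement 4. □

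The theorem divides objectives into three kinds.

- If $U$ is empty, no instance has a spurious minimizer. Indeed, at a local minimizer $H+zI$ has at most one negative eigenvalue. It then has none, and Theorem 2.4 applies.
- If $U$ is nonempty and (S) holds, spurious minimizers occur, by Step 1 above with $s\ne-\theta_{\rm val}$. PGD from the centre avoids them.
- If (S) fails, PGD from the centre is trapped on an open set of instances.

**Corollary 2.12.** *For $n=2$, all four statements of Theorem 2.11 are equivalent. They hold exactly when, up to a rigid motion and a linear term, one of the following is true.*

- *$f$ is convex.*
- *$f(x)=-\frac\ell2x_1^2+g(x_2)$, with $\ell>0$ and $g''\ge-\ell$.*
- *$f(x)=h(\|x\|)$, with $h''(r)\ge\min\{0,h'(r)/r\}$ for all $r>0$.*

*Proof.* The Hessian of $h(\|x\|)$ has eigenvalues $h''$ and $h'/r$. So all three families satisfy (S⁺), and hence all four statements. Conversely, each statement implies (2), (3) and (S). Assume these, and let $f$ be nonconvex.

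If $U$ is empty, then $H=\lambda I$ on $N$. There $\partial_1\lambda=\partial_2(\partial_1\partial_2f)=0$, and likewise $\partial_2\lambda=0$. By analyticity $f$ is quadratic, and it belongs to the second family.

If $U$ is nonempty, (S) gives one of the two displayed forms, and it remains to check the inequalities. If $g''<-\ell$ on an interval, then (2) makes $g$ quadratic, and we exchange the two variables. If $h''<\min\{0,h'/r\}$ at some $r>0$, then $u$ is radial there. For a tangential unit vector $v$ we get $T_x[u,v,v]=(h''-h'/r)/r\ne0$, contradicting (3). □

**Example 2.13.** Let $g$ be convex and analytic. In each of the following, $\lambda$ is itself a symmetry eigenvalue, so (S⁺) holds:

$$f(x)=g(x_2,\dots,x_n)-\tfrac\ell2\|x\|^2,\qquad f(x)=g(\|x\|^2,x_3,\dots,x_n).\tag{17}$$

Indeed, the symmetry eigenvalues are $\mu=-\ell$ and $\mu=2\partial_1g$, and convexity of $g$ gives $H\succeq\mu I$. Up to rotation and a linear term, the first family contains every quadratic. The second contains the squared-range objective $\sum_i(\|x-p_i\|^2-d_i^2)^2$ when the points $p_i$ lie in the subspace $x_1=x_2=0$.

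Symmetries can also be combined. Split $x=(t,y_1,\dots,y_k,w)$, where $t$ is a scalar and each block $y_i$ has dimension at least two. Then $g(\|y_1\|^2,\dots,\|y_k\|^2,w)-\frac\ell2t^2$ satisfies (S⁺), because $\lambda\ge\min\{0,-\ell,2\partial_1g,\dots,2\partial_kg\}$.

In contrast, no polynomial of odd degree at least three satisfies (S), since (5) would give it a quadratic minorant.

**Example 2.14 (hidden convexity is not enough).** On $\mathbf R^2$, let $f(x)=x_1^2/(1+\|x\|^2)$ and $t(x)=x_1/(1+\|x\|^2)$. For all $x$ and $y$,

$$f(y)=2t(x)y_1-t(x)^2(1+\|y\|^2)+(1+\|y\|^2)\bigl(t(y)-t(x)\bigr)^2.$$

The last term is nonnegative. At $y=x$ it vanishes, and its Hessian has rank at most one. Hence $\lambda(x)=-2t(x)^2$ and (5) holds. By Theorem 2.4, every instance of (1) satisfies the classical optimality criterion and has no duality gap.

However, $f$ is bounded, and it has different limits at infinity in the two coordinate directions. It therefore belongs to none of the families in Corollary 2.12. By Proposition 2.9, PGD from the centre converges to a spurious minimizer on an open set of instances.

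## 3 Non-asymptotic convergence guarantees

In this section $x^{(0)}=c$, the point $x^\star$ is a global minimizer, and $\delta_k=F(x^{(k)})-F^\star$. The numbers $\gamma_j$ of Section 2.3 play the role that $|u_1^Tb|$ plays for quadratics.

**Theorem 3.1.** *Assume (S⁺) and $\gamma>0$. Then $\delta_k\le\varepsilon$ whenever*

$$k\ge\frac{8\delta_0}{\eta\gamma^2}+\frac{40R^2}{\eta\varepsilon}.$$

*Proof.* Put $w_k=\nabla L_{z_k}(x^{(k+1)})$. By (4), $\|w_k\|\le2\|x^{(k+1)}-x^{(k)}\|/\eta\le4R/\eta$. Lemma 2.2 then gives $\delta_k-\delta_{k+1}\ge\eta\|w_k\|^2/8$. So at most $8\delta_0/(\eta\gamma^2)$ steps have $\|w_k\|>\gamma$.

At any other step, (8) and Lemma 2.7 give $\mu_j(x^{(k+1)})+z_k\ge0$ for all $j$. By (S⁺), inequality (5) applies with $x=x^{(k+1)}$, $y=x^\star$ and $z=z_k$. It yields $\delta_{k+1}\le2R\|w_k\|\le8R^2/\eta$.

With $\theta=\eta/(32R^2)$, we thus have $\delta_k\ge\delta_{k+1}+\theta\delta_{k+1}^2$ and $\theta\delta_{k+1}\le1/4$. Unless $\delta_{k+1}=0$, it follows that

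$$\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{\theta}{1+\theta\delta_{k+1}}\ge\frac{\eta}{40R^2}.$$

Since $\delta_k$ is nonincreasing, summing over these steps proves the claim. □

For both families in (17), the dependence on $\gamma$ is only logarithmic.

**Theorem 3.2.** *Suppose that $\lambda\equiv\mu_1$ is a symmetry eigenvalue and that $\gamma_1>0$. Put $\Lambda=\max_{\mathcal B}\|\nabla F\|$. Then $\delta_k\le\varepsilon$ whenever*

$$k\ge1+\frac{4R^2}{\eta\varepsilon}\max\left\{0,\ \log\frac{2\Lambda^2R^3}{\eta\gamma_1\varepsilon^2}\right\}.$$

*Proof.* For every $t$, the function $f-\frac t2\|x\|^2$ also satisfies (S). Applying Theorem 2.4 to it with large $t$ shows that (5) holds with $z=-\lambda(x)$, whatever the sign of $\lambda(x)$.

Put $d_k=\|x^{(k)}-x^\star\|^2$ and $\lambda_k=\lambda(x^{(k)})$. Combining this form of (5) with $\beta$-smoothness gives

$$\delta_{k+1}\le\nabla F(x^{(k)})^T(x^{(k+1)}-x^\star)+\frac1{2\eta}\|x^{(k+1)}-x^{(k)}\|^2-\frac{\lambda_k}2d_k.$$

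If $z_k>0$, then $x^{(k+1)}\in\mathcal S$, and so $(x^{(k+1)}-c)^T(x^{(k+1)}-x^\star)\ge d_{k+1}/2$. Substituting for the gradient from (4), we obtain

$$(1+\eta z_k)\,d_{k+1}\le(1-\eta\lambda_k)\,d_k-2\eta\delta_{k+1}.\tag{18}$$

The same two coefficients appear in (9) with $j=1$. Put $\Phi_k=d_k/a_1(x^{(k)})$ for $k\ge1$, and divide (18) by (9). Since $0<1-\eta\lambda_k<2$, $d_0\le R^2$ and $d_k\le4R^2$,

$$\Phi_1\le\frac{2R^2}{\eta\gamma_1},\qquad\Phi_{k+1}\le\Phi_k\exp\left(-\frac{\eta\delta_{k+1}}{4R^2}\right).$$

Also $\delta_k^2\le\Lambda^2d_k\le\Lambda^2R\,\Phi_k$. If $\delta_k>\varepsilon$, then all earlier gaps exceed $\varepsilon$, so

$$\varepsilon^2<\frac{2\Lambda^2R^3}{\eta\gamma_1}\exp\left(-\frac{(k-1)\eta\varepsilon}{4R^2}\right).$$

This is impossible for $k$ as in the statement. □

The potential $\Phi_k$ is an increasing function of the distance from $x^{(k)}$ to $x^\star$ in the Poincaré metric of the half-space $\{a_1>0\}$. For these objectives, no step of PGD increases the hyperbolic distance to the minimizer.

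We leave two questions open. The first is whether statement 4 of Theorem 2.11 follows from (S) with no hypothesis on the spectrum. The second is what replaces (S) for smooth objectives that are not analytic. There, (2) and (3) remain necessary, but they yield only local symmetries.
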